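# Work, Space, and Span: Lower Bounds for Parallel In-Place Algorithms on Read-Only Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

Gu, Obeya, and Shun defined two fork-join models of parallel in-place (PIP) computation. Strong PIP algorithms have a logarithmic stack and polylogarithmic span, while relaxed PIP algorithms trade auxiliary space $S$ against span $D$ along the curve $S\cdot D=\tilde\Theta(n)$. Both models charge for only one stack, however many threads are running, so the usual PRAM argument for this tradeoff does not apply.

We show that the tradeoff is nevertheless forced for work-efficient algorithms on a read-only linked list. A fork-join program with polylogarithmic nesting depth needs $\tilde\Omega(n^2/(SD))$ work to rank such a list into a write-only output, or to contract it with a black-box associative operator. The program may use randomness, races, and arbitrary atomic updates of its working memory, provided that its guarantees hold under every schedule. These two read-only problems therefore have linear-work relaxed PIP algorithms, but need nearly quadratic work from strong PIP algorithms. The same bound holds for labeling the connected or biconnected components of a read-only graph.

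For ranking a read-only list that is sorted by key, we determine the whole tradeoff. With polylogarithmic nesting depth, $S\ge\log n$ words of stack, and span $D\ge\log^4 n$, the optimal work is $\tilde\Theta(n+n^2/(SD^2))$.

## 1 Introduction

A PRAM with $S$ words of auxiliary memory can keep only $O(S)$ processors busy, so it needs $\Omega(n/S)$ steps just to read its input. Gu, Obeya, and Shun [9] removed this obstacle by moving to fork-join parallelism and charging only for the stack of a sequential run. In their **strong PIP model**, reduce and scan take linear work with logarithmic span and stack space. For list contraction and several other problems, they gave algorithms in the **relaxed PIP model**, with $O(n^{1-\epsilon})$ space and $\tilde O(n^\epsilon)$ span. The product of space and span is then about $n$, as on the PRAM.

Work-efficient strong PIP algorithms are now known for partition [13], and for merging and random permutation [11]. One might hope that this product is always an artifact of the algorithm. We ask the following question.

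> *Once the memory of concurrent threads is free, can a problem still force $S\cdot D=\tilde\Omega(n)$ on every work-efficient algorithm, although it is easy both sequentially in place and in parallel with linear space?*

The answer is yes, and following a read-only linked list is such a problem. One thread traverses a list in linear work and constant space. With linear space, the list can be contracted in linear work and logarithmic span [3]. We prove that work $W$, space $S$, span $D$, and nesting depth $h$ must satisfy
$$W\cdot S\cdot D=\Omega\!\left(\frac{n^2}{h^2\log^2 n}\right).$$
Both PIP models have $h=O(\log n)$. Table 1 lists the results.

| Problem | Lower bound on work | Upper bound on work |
|---|---|---|
| List ranking, list contraction | $\tilde\Omega(n^2/(SD))$ ∗ | $O(n)$ with $D=O((n/S)\log n)$, for $\log n\le S\le n/\log n$ [10, 17] |
| Tree contraction, (bi)connectivity | $\tilde\Omega(n^2/(SD))$ ∗ | |
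| Sorted list ranking | $\tilde\Omega(n+n^2/(SD^2))$ ∗ | $\tilde O(n+n^2/(SD^2))$ for stack space $S\ge\log n$ and $D\ge\log^4 n$ ∗ |

**Table 1.** Bounds for read-only inputs, write-only outputs, and polylogarithmic nesting depth. List contraction treats values as opaque. Entries marked ∗ are new.

Our main tool is the Replay Property of Section 4, which adapts the method of Borodin and Cook [4] to fork-join programs. Their method cuts a sequential computation into pieces that each start from little information. This is not enough for lists, since a sequential traversal is already optimal. We need each piece to also read the input in few adaptive rounds, and races can hide a long chain of adaptive reads inside a computation of small span. We construct a schedule whose pieces have both properties. Section 5 shows that such a piece learns little about a random list, and Section 6 gives the matching algorithms.

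Our bounds do not apply to algorithms that overwrite the list, such as the contraction algorithms in [8, 9]. They cover the case where the input is shared, immutable, or available only through a function.

## 2 Preliminaries

**Work-Span Model.** We use binary forking [3, 9]. A fork starts a left and a right child thread, and the parent resumes after both terminate. An instruction depends on the previous instruction of its thread. A child's first instruction depends on the fork, and the parent's next instruction depends on the last instructions of both children. The **work** is the number of instructions, and the **span** is the number on the longest dependence path. Conflicts in memory add no dependences.

Words have $\Theta(\log n)$ bits, and $n$ is sufficiently large. The notations $\tilde O$, $\tilde\Omega$, and $\tilde\Theta$ hide polylogarithmic factors. We write *whp* for probability at least $1-n^{-c}$, for any chosen constant $c$.

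**Problem definitions.** The input is a read-only array of records of $O(1)$ words each. A list is doubly linked, has one record per node, and has a known head. The **rank** of a node is its distance from the head.

- **List ranking** outputs $(v,\mathrm{rank}(v))$ for every node $v$.
- **Sorted list ranking** is the same problem when the nodes carry distinct $O(\log n)$-bit keys that increase along the list.
- **List contraction** outputs the single value $a_{v_0}\oplus\cdots\oplus a_{v_{n-1}}$, where $v_i$ has rank $i$, the value $a_v$ is stored at $v$, and $\oplus$ is associative.
- **Tree contraction** outputs the value of every subexpression of a binary expression tree.
- **Connectivity** outputs a one-word component label for every vertex. **Biconnectivity** does so for every edge, naming the edge by its endpoints.

Answers go to a write-only stream in any order, and no wrong answer may be emitted.

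For list contraction only, we use the semigroup model, as Jacob et al. [12] do in external memory. Values are **opaque**: each occupies a word, and can be copied or combined by $\oplus$, but not inspected. The program must work for every semigroup.

## 3 A Model for the Lower Bounds

### 3.1 Programs with Races

Every live thread owns a **frame** of at least one word, holding its program counter, registers, and stack allocations. The heap is a fixed region shared by all threads. The **view** of a thread consists of the heap, its own frame, and its ancestors' frames. A live thread is **ready** if it has no live children.

In each step, a scheduler picks a ready thread, which runs the instruction determined by its view. There are two kinds of instruction.

- A **probe** copies one input record into the thread's own frame, and changes nothing outside that frame.
- An **update** atomically transforms the view by an arbitrary function of the view and a fresh random word. It may also emit one answer, fork, or terminate the thread.

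Updates include compare-and-swap, fetch-and-add, and priority writes.

**Definition 3.1 (Costs and correctness).** The **space** of an execution is the largest number of words in a view, and its **nesting depth** is the largest number of frames in a view. An execution is **good** if it terminates with correct output, work at most $W$, space at most $S$, span at most $D$, and nesting depth at most $h$. A program has **costs $(W,S,D,h)$** if, for every input and scheduler, its execution is good with probability at least $1/2$.

We may assume that $h\le\min(S,D)$. There is no limit on the total size of the frames that are live at one time.

### 3.2 Relationship to Previous Models

**The PIP models.** Both models of [9] allow $O(\log n)$ words of stack, so $h=O(\log n)$. The strong model has no heap, so $S=O(\log n)$. The relaxed model has $S=O(n^{1-\epsilon})$.

For a race-free program, work, span, and stack space do not depend on the schedule, and can be measured on a sequential run as in [9]. With races, we require the bounds under every schedule. Otherwise a program could allocate a linear-size stack whenever it noticed concurrency, and the $O(P\log n)$ stack guarantee on $P$ processors would be lost.

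**Earlier lower bounds.** Borodin and Cook [4] and Beame [2] proved sequential time-space tradeoffs for sorting with read-only input and write-only output. Mansour et al. [14] and Adler et al. [1] proved tradeoffs for synchronous machines with limited processors and shared memory. Jacob et al. [12] proved I/O lower bounds for list problems. None of these addresses the span of asynchronous programs with free concurrent stacks, and we know of no published lower bound that separates the two PIP models.

## 4 Replay Property

A **$(Q,R)$-prober** is a deterministic procedure, with unlimited memory and time, that reads at most $Q$ input records in at most $R$ rounds. It chooses the records of a round using only the answers from earlier rounds.

A prober **replays** a part of an execution if it recomputes every instruction in that part. It handles opaque values symbolically, expressing them through the values that it probes and some unknown **imported** values.

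We supply randomness by a tape whose $i$-th word goes to the $i$-th executed instruction.

**Theorem 4.1 (Replay Property).** *Fix a program, bounds $(W,S,D,h)$, and an integer $Q$ with $h\le Q\le W\le n^2$. There is a scheduler and, for each random tape, an input-independent family $\mathcal P$ of $2^{O(hS\log n)}$ $(Q,2D)$-probers, with the following property. Every good execution under this scheduler splits into at most $8hW/Q$ phases, and each phase is replayed by a prober in $\mathcal P$ with at most $hS$ imported values.*

*Proof.* Let $q=\lfloor Q/h\rfloor$. A **sweep** of a thread $\tau$ lists the ready threads in the subtree of $\tau$ from left to right, and then runs one instruction of each. A **phase** on $\tau$ repeats sweeps, and stops as soon as it has run $q$ instructions or $\tau$ has terminated. The scheduler calls the following procedure on the root.

```
Finish(τ):
    while τ has not terminated:
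        run one phase on τ
        for each live child τ' of τ, left child first:
            Finish(τ')
```

*Counting phases.* Every phase except the first either opens a recursive call or begins a later iteration of a while loop. In the first case, charge it to the latest phase on the parent. In the second case, charge it to the previous phase on the same thread.

A charged phase did not terminate its thread, so it ran $q$ instructions. It is charged at most three times. The number of phases is therefore at most $1+3W/q\le 4W/q\le 8hW/Q$.

*Replaying a phase.* If a phase opens a recursive call, define its predecessor to be the latest phase on the parent. Any other phase starts with a thread that has no live descendants. Following predecessors from a phase $\varphi$ gives a chain $\varphi_1,\dots,\varphi_j=\varphi$ on threads $\tau_1,\dots,\tau_j$. Each $\tau_{i+1}$ is a child of $\tau_i$, so $j\le h$. At the start of $\varphi_1$, the thread $\tau_1$ has no live descendants.

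Between $\varphi_i$ and $\varphi_{i+1}$, only threads in the subtree of the sibling of $\tau_{i+1}$ can run. They may change the heap and the frames of common ancestors, but no frame in the subtree of $\tau_{i+1}$.

The **advice** for $\varphi$ lists, for each $i$, the view of $\tau_i$ and the tape position at the start of $\varphi_i$, and whether $\tau_i$ is a left or right child. Opaque values in these views are replaced by symbols, which are the at most $hS$ imported values.

The advice determines the starting state of $\varphi_1$. Together with the final state of $\varphi_i$, it determines the starting state of $\varphi_{i+1}$. A prober can thus simulate the entire chain with at most $hq\le Q$ probes.

*Counting rounds.* A probe writes only to the frame of a thread that has no live descendants and does not run again in that sweep. No other instruction of the sweep sees the answer. Hence all probes of one sweep can be issued as one round at its end.

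Define the level of a ready thread as the length of the longest dependence path ending at its next instruction. Levels are at most $D$. Running an instruction removes a ready thread, and any threads that replace it have larger levels. So the minimum level in the simulated subtree never decreases, and every complete sweep either increases it or finishes the subtree. Passing to a child's subtree cannot decrease it either.

The chain therefore has at most $D$ complete sweeps. It has at most one incomplete sweep per phase, for at most $D+h\le 2D$ rounds in total.

*Counting probers.* The advice has $O(hS\log n)$ bits. Let $\mathcal P$ contain one prober for each advice string, stopped if it would exceed $Q$ probes or $2D$ rounds. ∎

Informally, the scheduler avoids the weaknesses of the two obvious schedules. Under a sequential schedule, a parallel loop can traverse a list with span $O(\log n)$ by advancing one shared pointer. Under a lockstep schedule, the live frames can hold a great deal of information. Our scheduler uses lockstep to limit adaptivity, and then confines itself to a subtree so that the relevant frames stay cheap to recompute.

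The counting argument of Borodin and Cook now applies.

**Corollary 4.2.** *Suppose that a problem requires $N$ designated answers, and let $Q\le N\le n$ and $B\ge1$. Suppose that under some input distribution, for every integer $t\ge1$, every $(Q,2D)$-prober has probability at most $2^{1-t}$ of printing more than $Bt$ distinct designated answers and no wrong one. Then every program with costs $(W,S,D,h)$ satisfies*
$$W=\Omega\!\left(\frac{QN}{B\,S\,h^2\log n}\right).$$

*Proof.* We have $W\ge N$, so the claim is immediate if $Q<h$. It is also immediate if $W>n^2$. Otherwise, use the scheduler of Theorem 4.1, and fix a tape for which a random input has a good execution with probability at least $1/2$.

Let each prober in $\mathcal P$ print the designated answers of the phase that it replays. Put $t=\lceil\log_2|\mathcal P|\rceil+3=O(hS\log n)$. With probability at least $3/4$, no prober prints more than $Bt$ answers without an error. Hence some good execution emits at most $Bt$ distinct designated answers per phase, and $N\le(8hW/Q)\,Bt$. ∎

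## 5 Lower Bounds

### 5.1 Probing a Random List

Let the nodes be $0,\dots,n-1$, with head $0$ and the rest in uniformly random order. We link the tail and the head to form a cycle, which only gives a prober more information.

The links revealed so far divide the nodes into directed paths, which we call **fragments**. A node with no revealed link is a fragment by itself. Given the prober's history, all $(m-1)!$ cyclic orders of the $m$ fragments are equally likely.

In Sections 5.1–5.3, we set
$$Q=\lfloor n/20\rfloor,\qquad R=2D,\qquad L=\lceil 280R\ln n\rceil .$$
A probe reveals at most two links, so $m\ge0.9n$ at all times. The **excess** of a prober is $\sum_F\max(|F|-L,0)$, summed over its final fragments.

A fragment can grow by far more than two nodes in a round, because it can absorb other fragments. The next lemma limits this effect.

**Lemma 5.1.** *For every $(Q,R)$-prober and every $t\ge1$, the excess is greater than $14tL$ with probability at most $e^{-t}$.*

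*Proof.* We may assume that $tL\le n$. Put $\lambda=1/(280R)$, $\gamma=70\lambda=1/(4R)$, and $M=n/(tL)\in[1,n]$. Give a fragment of size $\ell$ the weight
$$u(\ell)=\int_0^\ell\lambda\min(e^{\lambda x},M)\,dx .$$
Since $u'(x)=\lambda M$ for $x\ge L$, we have
$$u(1)\le2\lambda,\qquad u(\ell)\ge\lambda M\max(\ell-L,0).\tag{1}$$
The gain from a merge, $\delta(a,b)=u(a+b)-u(a)-u(b)$, satisfies
$$0\le\delta(a,b)\le\lambda ML,\qquad \delta(a,b)\le u(a)u(b).\tag{2}$$
For the first claim in (2), write $\delta=\int_0^b(u'(a+x)-u'(x))\,dx$. The integrand lies in $[0,\lambda M]$ and vanishes for $x\ge L$. For the second, write $\delta=\int_0^a\!\int_0^b u''(x+y)\,dy\,dx$. Here $u''(x+y)$ equals $u'(x)u'(y)$ when $e^{\lambda(x+y)}<M$, and is zero when $e^{\lambda(x+y)}>M$.

*The process.* Answer each round in two passes, revealing first the forward links of the probed nodes and then their backward links. In a forward pass, call a fragment **pending** if its last node is probed in this round. While some fragment $F$ is pending, reveal its forward link. This appends a uniformly random other fragment $F'$, and the result is pending exactly when $F'$ was. Backward passes are symmetric.

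Let $p_F\in\{0,1\}$ indicate whether $F$ is pending, and define
$$Y=\sum_F(1+\gamma p_F)\,u(|F|).$$
Let $\theta$ start at $\theta_0=1/(5\lambda ML)$, and divide it by $1+\gamma$ at the start of each pass. Since $(1+\gamma)^{2R}<2$, we always have $\theta\ge\theta_0/2$. Stop the process if $Y$ ever exceeds $\gamma n/5=14\lambda n$. We claim that $e^{\theta Y}$ is a supermartingale.

*One step.* Starting a pass multiplies $Y$ by at most $1+\gamma$, so it does not increase $\theta Y$. Now consider a merge of a pending $F$ with a random $F'$, and write $p=p_{F'}$. The change in $\theta Y$ is $z-x(1-p)$, where
$$z=\theta(1+\gamma p)\,\delta(|F|,|F'|),\qquad x=\theta\gamma\,u(|F|).$$
By (2) and $\gamma\le1/4$, we have $0\le z\le1/4$. Also, by (2) and $m-1\ge0.8n$,
$$\mathbb E[z]\le\theta\,u(|F|)\,\frac{Y}{m-1}\le\frac x4 .$$
Put $y=\min(x,1)$. The two bounds on $z$ give $\mathbb E[z]\le y/4$. At most $Q$ fragments are pending, so $\mathbb E[p]\le1/4$. Since $e^s\le1+2s$ on $[0,5/4]$,
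$$\mathbb E\big[e^{z-x(1-p)}\big]\le e^{-y}\,\mathbb E\big[e^{z+yp}\big]\le e^{-y}(1+y)\le1 .$$
This proves the claim.

*The tail bound.* Initially $\theta Y\le2\lambda n\theta_0$ by (1). If the process is stopped, then $\theta Y\ge7\lambda n\theta_0$. By Markov's inequality, this has probability at most $e^{-5\lambda n\theta_0}=e^{-t}$. Otherwise, (1) bounds the excess by $14\lambda n/(\lambda M)=14tL$. ∎

### 5.2 List Ranking and List Contraction

**List ranking.** We show that even the parities of the ranks are hard to produce, by checking the hypothesis of Corollary 4.2 with $N=n$ and $B=16L$. We may assume that $16tL<n$, and hence $2t\le n/1000$.

Fix a history in which the excess is at most $14tL$ and the prober prints parities for more than $16tL$ nodes. Any $j$ fragments contain at most $(j+14t)L$ nodes. The printed nodes therefore meet more than $2t$ fragments. Choose $2t$ of these fragments that do not contain the head. The printed answers prescribe the parity of the starting rank of each one.

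At most $\lceil n/2\rceil^{2t}$ assignments of starting ranks have these parities. For each assignment, the list is determined by the relative order of the other $m-1-2t$ fragments that avoid the head. The probability that all printed answers are correct is thus at most
$$\lceil n/2\rceil^{2t}\,\frac{(m-1-2t)!}{(m-1)!}\le\left(\frac{\lceil n/2\rceil}{m-2t}\right)^{2t}\le0.6^{2t}\le2^{-t}.$$
Adding the probability $e^{-t}$ from Lemma 5.1 gives at most $2^{1-t}$. Corollary 4.2 now yields the following.

**Theorem 5.2.** *Every program with costs $(W,S,D,h)$ that ranks a read-only list into a write-only output satisfies $W\cdot S\cdot D=\Omega(n^2/(h^2\log^2n))$. This holds even if it outputs only the parity of each rank.*

**List contraction.** Contraction has one output, so we need a different measure of progress. Every value must be probed, so $W\ge n$. The bound of Theorem 5.2 is then immediate if $n<2L$, $Q<h$, or $W>n^2$, and we exclude these cases.

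Apply Theorem 4.1, and fix a tape for which the execution on a random list is good with probability at least $1/2$. Let
$$t=\max(hS,\lceil\log_2|\mathcal P|\rceil+2)=O(hS\log n).$$
By Lemma 5.1 and a union bound, there is a list on which the execution is good and every prober in $\mathcal P$ has excess at most $14tL$. Fix this list.

Take the free semigroup, in which values are strings of nodes. Tracing the output back through the applications of $\oplus$ gives a binary tree whose leaves are the list nodes in order. Every tree node represents a sublist. Call it **long** if the sublist has at least $2L$ nodes. The root is long, and the leaves are not. Charge each list node to the phase that computed its lowest long ancestor.

We bound the charge to one phase using the prober that replays it. Mark the first and last node of each imported string. There are at most $2hS$ marks, so at most $8hSL$ nodes are at distance less than $2L$ from a mark.

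Let $v$ be any other node charged to the phase, and let $X$ be its lowest long ancestor. The replay writes $X$ as a concatenation of pieces. Each piece is a proper descendant of $X$, and is either a probed node or an imported sublist.

The piece containing $v$ is not long. It cannot be imported, since $v$ would then be at distance less than $2L$ from a mark. Now take $2L$ consecutive nodes of $X$ that include $v$. An imported piece meeting this window does not contain $v$, so it would have a marked endpoint inside the window. This is also impossible.

All nodes of the window were therefore probed, and $v$ lies in a fragment $F$ with $|F|\ge2L$. Such fragments satisfy $|F|\le2(|F|-L)$, so together they contain at most $28tL$ nodes.

Each phase is thus charged at most $8hSL+28tL\le36tL$ times, and $n\le(8hW/Q)\cdot36tL$. This proves the next theorem.

**Theorem 5.3.** *Every program with costs $(W,S,D,h)$ that contracts a read-only list of opaque values satisfies $W\cdot S\cdot D=\Omega(n^2/(h^2\log^2n))$.*

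### 5.3 Tree Contraction, Connectivity, and Biconnectivity

In the two constructions below, every record is determined by one record of the cyclic list. A prober for the new input is therefore a prober for the list, with the same numbers of probes and rounds.

**Tree contraction.** Regard the list as a path rooted at the head, and give every other list node a sibling leaf holding $1$. Make the tail a leaf holding $0$, and let the internal nodes compute exclusive-or. The value at $v$ is $(n-1-\mathrm{rank}(v))\bmod2$, which reveals the parity of its rank.

**Connectivity and biconnectivity.** Use the vertices $(v,b)$ for $b\in\{0,1\}$. For every $v$ other than the tail, join $(v,b)$ to $(\mathrm{next}(v),1-b)$. Also join $(\mathrm{tail},(n-1)\bmod2)$ to $(0,0)$. The graph consists of one cycle and one path, and $(v,b)$ is on the cycle exactly when $b\equiv\mathrm{rank}(v)\pmod2$.

The cycle is both a connected and a biconnected component. In the proof of Corollary 4.2, add the label that the execution gives the cycle to the advice. This multiplies $|\mathcal P|$ by $n^{O(1)}$ and leaves $t=O(hS\log n)$. A prober can then convert each emitted label into the rank parities of the nodes involved. In all three problems, the argument for Theorem 5.2 applies.

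**Corollary 5.4.** *With read-only input and write-only output, the bound of Theorem 5.2 holds for tree contraction. It also holds for connectivity and biconnectivity, even on graphs of maximum degree two.*

### 5.4 Sorted Lists

Keys tell a program roughly where a node lies, so sorted lists need a different hard input. Let $R=2D$, $c=4R+1$, $k=\lfloor(n-1)/(c+2)\rfloor$, and $Q=\lfloor k/16\rfloor$. We assume $k\ge16$, since otherwise $D=\Omega(n)$ and the bound below is trivial.

**The input.** The list consists of $2k$ runs, followed by $n-k(c+2)\ge1$ padding nodes. A run has an **anchor** followed by ordinary nodes at offsets $1,\dots,2R$. Padding nodes also count as anchors.

Choose independent fair bits $b_1,\dots,b_k$. Insert an extra node at offset $R+\frac12$ of run $i$ if $b_i=1$, and of run $k+i$ otherwise. A node's key encodes its run and offset, and the padding nodes have fixed larger keys.

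**Class $i$** consists of this extra node and the ordinary nodes of runs $i$ and $k+i$, so it has $c$ nodes. The anchors have fixed addresses. The other nodes are placed at the remaining addresses by an independent, uniformly random bijection.

The designated answers are the ranks of the first $k$ anchors. The $i$-th of these is
$$(i-1)(2R+1)+b_1+\dots+b_{i-1}.\tag{3}$$

**What a prober learns.** Call an address known if it belongs to an anchor or has been disclosed. In each round, first process the probes to unknown addresses, one at a time. If the address is still unknown, we say that its class $i$ is **hit**, and we disclose $b_i$ and the address of every node in the class. Then answer the remaining probes, disclosing the addresses of the probed nodes' neighbors.

By induction, after $r$ rounds the known nodes of an unhit class have offset at most $r$ or at least $2R+1-r$. So in $R$ rounds, the probed nodes of an unhit class have offset at most $R-1$ or at least $R+2$. Their records, like those of the anchors, do not depend on the bits. Given the history, the bits of unhit classes are therefore independent and fair, and the undisclosed nodes are placed uniformly.

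A probe discloses at most $c$ addresses, so at least $kc/2$ addresses always remain unknown. Each probe thus hits a given class with conditional probability at most $2/k$. For a fixed set $I$ of classes, a union bound over which probes hit them gives
$$\Pr[\text{every class in }I\text{ is hit}]\le(2Q/k)^{|I|}\le8^{-|I|}.\tag{4}$$

**Printing ranks.** Let $B=\lceil\log_2n\rceil+2$, and suppose that a $(Q,R)$-prober prints more than $Bt$ designated ranks. By (3), consecutive printed anchors prescribe the sums of the bits on at least $Bt$ adjacent, disjoint, nonempty intervals of classes.

If at least $t$ of these intervals contain an unhit class, then all sums are correct with conditional probability at most $2^{-t}$.

Otherwise, the intervals that are entirely hit contain at least $(B-1)t$ classes, and their union is a union of at most $t$ intervals. There are at most $k^{2t}$ such unions. By (4), this case occurs with probability at most $k^{2t}8^{-(B-1)t}\le2^{-t}$.

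Corollary 4.2 therefore applies with $N=k=\Theta(n/D)$.

**Theorem 5.5.** *Every program with costs $(W,S,D,h)$ that ranks a read-only sorted list into a write-only output satisfies $W\cdot S\cdot D^2=\Omega(n^2/(h^2\log^2n))$.*

## 6 Matching Algorithms

Both algorithms in this section are race-free and have nesting depth $O(\log n)$.

### 6.1 Existing Algorithms

The sublist method of Reid-Miller [17] and of Helman and JáJá [10] can be run without writing to the list. Let $\log n\le S\le n/\log n$. Divide the addresses into at most $S$ blocks of size at most $\lceil n/S\rceil$. Choose the head and one random node per block as splitters, and store them in the heap. Testing whether a node is a splitter takes constant time.

A fixed set of $g$ nodes contains no splitter with probability at most $e^{-g/\lceil n/S\rceil}$. So the sublists between splitters have length $O((n/S)\log n)$ whp.

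Walk all sublists in parallel, recording the length or product of each and the next splitter. Process the resulting list of splitters by pointer jumping, in $O(S\log n)$ work and $O(\log^2n)$ span. For ranking, walk the sublists again to emit the ranks. In total this takes $O(n)$ work, $O(S)$ heap space, $O(\log n)$ stack space, and $O((n/S)\log n)$ span whp.

Combining this with Theorems 5.2 and 5.3 for $h=O(\log n)$ answers our question.

**Corollary 6.1.** *Consider ranking a read-only list into a write-only output, or contracting a read-only list of opaque values. In the relaxed PIP model with $O(n^{1-\epsilon})$ space, linear work is achievable with $O(n^\epsilon\log n)$ span whp, and requires $\Omega(n^\epsilon/\log^4n)$ span. Every strong PIP algorithm for either problem requires $\tilde\Omega(n^2)$ work.*

### 6.2 Sorted Lists

With keys, we can use more splitters than fit in memory. As in multipass sorting [16], we extract them in batches by key. The batches run in parallel, each on its own stack. Let $S\ge\log n$, $\log^4n\le D\le n$, and $g=\lceil D/\log n\rceil$.

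**Implicit splitters.** We use two-point sampling [5]. Fix a prime $p\in[n,2n]$, and choose $\Theta(\log n)$ independent uniform pairs $(\alpha_j,\beta_j)\in\mathbb Z_p^2$. The splitters are the head and those addresses $(\alpha_ji+\beta_j)\bmod p$, for $0\le i<\lceil2p/g\rceil$, that are less than $n$. There are $C=O((n/g)\log n)$ candidate addresses, and each can be computed from its index and $O(\log n)$ stored words.

For each $j$, the addresses are pairwise independent, and in expectation at least two fall in any fixed set of $g$ nodes. By Chebyshev's inequality, all of them miss the set with probability at most $1/2$. Hence, whp, every $g$ consecutive nodes contain a splitter.

Order the splitters by the pair (key, index). The sublist of a splitter extends from its node up to, but not including, the node of the next splitter. The last sublist extends to the end of the list. Repeated splitters just produce empty sublists. Divide the ordered splitters into **batches** of $S$, the last of which may be smaller.

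**Scan by recomputation.** Suppose that polynomially many items have weights computed by a subroutine of span $d$. We can give each item the total weight of the earlier items without storing the weights. On a range with offset $o$, compute the weight $w$ of its left half by a reduce. Then recurse on the two halves in parallel, with offsets $o$ and $o+w$. This evaluates each weight $O(\log n)$ times, has span $O((d+\log n)\log n)$, and adds $O(\log n)$ words of stack.

**Processing a batch.** Given only its number, a batch is processed as follows.

1. Find its first splitter, and that of the next batch if there is one, by binary search over the $O(\log n)$-bit pairs. Each step counts the smaller splitters with a reduce.
2. Copy its splitters into a stack array, using a scan by recomputation over the candidates with weights $0$ and $1$.
3. Sort the array with a bitonic sorting network.
4. Walk its sublists in parallel to find their lengths, and apply the in-place scan of [9] to the lengths.

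These steps return the number of list nodes in the batch. They use $O(S)$ space and $O(g+\log^3n)$ span whp. Their work is $\tilde O(C)$ plus a term linear in the number of those nodes.

**The algorithm.** Run a scan by recomputation over the batches, with their node counts as weights. Each batch receives the rank of its first node, repeats steps 1–4, and walks its sublists once more to emit the ranks. The span is $O((g+\log^3n)\log n)=O(D)$ whp, and the work is
$$\tilde O\big(\lceil C/S\rceil\,C+n\big)=\tilde O\big(n+n^2/(SD^2)\big).$$
Theorem 5.5 and the trivial bound $W\ge n$ match this.

**Theorem 6.2.** *For $S\ge\log n$ and $\log^4n\le D\le n$, a read-only sorted list can be ranked into a write-only output with $O(S)$ stack space, $O(D)$ span whp, and $\tilde O(n+n^2/(SD^2))$ work. Among programs with polylogarithmic nesting depth, including those with races, this work is optimal up to polylogarithmic factors.*

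In particular, the best strong PIP algorithm for this problem has work $\tilde\Theta(n^2)$. With a logarithmic stack and no heap, the least span that permits near-linear work is $\tilde\Theta(\sqrt n)$ for sorted lists and $\tilde\Theta(n)$ for general lists.

## 7 Conclusion

For read-only lists, work-efficient PIP algorithms cannot avoid $S\cdot D=\tilde\Omega(n)$, even with races and free concurrent stacks. This separates the two PIP models by a nearly linear factor in work.

Several questions remain. For general lists, our bound is known to be tight only at near-linear work, and we do not know whether any strong PIP algorithm has polynomial work. The factor $h^2$ is polylogarithmic in the PIP models, but weakens the bounds for deeply nested programs. Finally, writable inputs will need other methods. General in-place lower bounds face complexity-theoretic barriers [6], and writable memory can defeat Borodin–Cook bounds in some output models even when it is already full [7, 15].
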